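# Irregular Convergence of the Auxiliary Problem Method for Nonsymmetric Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far Yao's $R$-linear convergence theorem for the auxiliary problem method of Ferris and Mangasarian can be sharpened. Suppose that the problem is solvable, its matrix is cocoercive with modulus $\tau$, and the parameter satisfies $\gamma>1/(2\tau)$. Up to bounded factors, the error sequences of nonterminating runs are then exactly the sequences whose successive ratios lie in a compact subinterval of $(3/5,1)$. One problem, whose dimension depends on the subinterval, produces all sequences with ratios in it.

Irregular convergence does not require a special matrix. Let $M$ be any nonsymmetric positive semi-definite matrix such that $M+M^\top-cI$ has rank at least 12 for all real $c$. For every $\gamma>0$ we construct a problem with matrix $M$, on a three-dimensional polyhedron, whose convergence rates fill an interval. Its active sets never become periodic, for almost all starting points in a relatively open set. The same occurs for linear complementarity problems in three variables with matrices arbitrarily near the identity, and it cannot occur in dimension two.

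**Mathematics Subject Classification:** 90C33, 65K15, 37E10

**Keywords:** MAVI, auxiliary problem method, $R$-linear convergence, degeneracy, active set

## 1 Introduction

Let $M\in R^{n\times n}$ be positive semi-definite, not necessarily symmetric. The monotone affine variational inequality (MAVI) asks for $\bar y\in X$ with

$$(y-\bar y)^\top(M\bar y+q)\ge0,\quad\forall\,y\in X=\{y\mid Ay\ge b,\ y\ge0\}.\tag{1.1}$$

In the method of Ferris and Mangasarian [5], a parameter $\gamma>0$ is fixed and $y^{k+1}$ solves

$$\min_{y\in X}\ (y-y^k)^\top(My+q)+\tfrac12\gamma\|y-y^k\|^2.\tag{1.2}$$

Yao [12] stated that the method converges if $M$ is cocoercive with modulus $\tau$ and $\gamma>1/(2\tau)$, and that it converges $R$-linearly if also
$$\beta:=\|(2M+\gamma I)^{-1}(M+\gamma I)\|<1.$$
General results of this kind rest on cocoercivity [13] and on error bounds [8, 11].

More is known at a nondegenerate solution. The active set becomes constant [1], the iteration becomes linear, and the rate is governed by the eigenvalues of one matrix; see [7] for forward-backward methods. The identification results of Fadili, Malick and Peyré [4] and of Díaz, Izquierdo Lehmann, Lu and Yang [2] allow degeneracy, but they leave the behavior of the degenerate constraints undetermined. One may still hope that these constraints settle into some pattern, or at least that each run has a definite rate.

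In this paper we show that both hopes fail.

- Theorem 2.1 characterizes, up to bounded factors, the error sequences that occur under Yao's hypotheses, with cocoercivity taken on all of $R^n$. For a nonterminating run, the only restriction is that the ratios stay in a compact subinterval of $(3/5,1)$.
- Theorem 3.1 gives aperiodic active sets and an interval of rates in three variables, with one degenerate constraint and an open set of matrices near the identity.
- Theorem 3.2 produces the same behavior, on a suitable polyhedron, for every $\gamma>0$ and every nonsymmetric positive semi-definite matrix whose symmetric part differs from each scalar matrix by rank at least 12. For these matrices, neither making the asymmetry small nor making $\gamma$ large restores regularity on all polyhedra.

To our knowledge these results are new. The question of prescribing a convergence curve comes from the work of Greenbaum, Pták and Strakoš [6] on GMRES, where the curve is finite and the matrix depends on it. The closest dynamical work is that of Simpson [10]. He studies homogeneous piecewise linear maps through their action on directions, and notes that this action can be chaotic. Our task is to obtain such behavior from a monotone problem, and then from a prescribed matrix. Both constructions send orbits back near a repelling direction, an idea that goes back to Marotto [9].

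We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, the Euclidean projection onto $C$ is $P_C$, and $[x]_+$ is the componentwise positive part. We write $a_k\asymp e_k$ if $a_k/e_k$ lies between two positive constants. A positive sequence $\{e_k\}$ *has ratios in* $J$ if $e_{k+1}/e_k\in J$ for all $k$.

## 2 Algorithm and Error Sequences

Since we study asymptotic behavior, we state the method without a stopping test.

**Algorithm 2.1**

Step 1. Choose $\gamma>0$ and $y^0\in X$, and put $k=0$.

Step 2. Let $y^{k+1}$ be the solution of (1.2).

Step 3. Increase $k$ by one and return to Step 2.

We call $\{y^k\}$ a *run*. It *terminates* if it is eventually constant.

**Assumption 2.1** Problem (1.1) has a solution, and there is $\tau>1/(2\gamma)$ such that $x^\top Mx\ge\tau\|Mx\|^2$ for all $x\in R^n$.

In [12] this inequality is stated on $X$ but applied to differences of points of $X$. We impose it everywhere, so our examples satisfy either reading. By compactness of the unit sphere, a suitable $\tau$ exists whenever $\|M-\gamma I\|<\gamma$.

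Put $H=M+M^\top+\gamma I$. The objective in (1.2) has gradient $H(y-y^k)+My^k+q$. Let $\bar y$ solve (1.1), factor $H=W^\top W$, and put $x^k=W(y^k-\bar y)$. The method becomes

$$x^{k+1}=P_C(Tx^k-g),\qquad T=I-W^{-\top}MW^{-1},\tag{2.1}$$

where $C=W(X-\bar y)$ and $g=W^{-\top}(M\bar y+q)$. For $x=Wy\ne0$,

$$\frac{x^\top Tx}{\|x\|^2}=\frac{s+\gamma}{2s+\gamma},\qquad s=\frac{y^\top My}{\|y\|^2}.\tag{2.2}$$

We quote two facts about a polyhedron $C$.

- If the map in (2.1) has fixed points, the distance from $x\in C$ to them is at most a constant times $\|x-P_C(Tx-g)\|$, whenever this residual is small enough [8].
- For each $z$ there is a polyhedral cone $K$ such that $P_C(z+v)=P_C(z)+P_K(v)$ for all small $v$ [3, Theorem 4.1.1].

Taking $z=-g$, we see that a run converging to $\bar y$ satisfies

$$x^{k+1}=P_K(Tx^k)\tag{2.3}$$

for all large $k$. The first lemma uses these standard tools to restrict the possible error sequences.

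**Lemma 2.1** *Under Assumption 2.1, every run converges to a solution $\bar y$. If it does not terminate, then $\|y^k-\bar y\|\asymp e_k$ for a sequence with ratios in a compact subinterval of $(3/5,1)$.*

**Proof.** Put $G=I-T$. Since $H-\gamma I$ is positive semi-definite, $v^\top Gv\ge\gamma\tau\|Gv\|^2$ for all $v$. Let $x^*$ be any fixed point of (2.1), and put $v=x^k-x^*$ and $v'=x^{k+1}-x^*$. Firm nonexpansiveness of $P_C$ gives

$$\|v'\|^2\le\|v\|^2-(2\gamma\tau-1)\|Gv\|^2-\|Tv-v'\|^2\le\|v\|^2-\kappa\|v-v'\|^2,\tag{2.4}$$

where $\kappa=\frac12\min\{1,2\gamma\tau-1\}$. Hence the run is bounded, its cluster points are fixed points, and it converges. Take its limit as $\bar y$, so that $x^k\to0$.

By (2.4), $\|x^*\|\le\|x^k-x^*\|$, and so $\|x^k\|\le2\|x^k-x^*\|$ for every fixed point $x^*$. The error bound now gives $\|x^k\|=O(\|x^k-x^{k+1}\|)$. Taking $x^*=0$ in (2.4), we obtain $\|x^{k+1}\|\le r\|x^k\|$ for some $r<1$ and all large $k$.

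For $x\in K$ we have $x^\top P_K(Tx)\ge x^\top Tx$. Also $\|M\|\le1/\tau$. Thus (2.2) and (2.3) give, for large $k$,

$$\|x^{k+1}\|\ge\frac{1+\gamma\tau}{2+\gamma\tau}\|x^k\|.$$

This factor exceeds $3/5$. Take $e_k=\|x^k\|$, with finitely many terms changed. □

**Remark** The last estimate in [12] would give the rate $\beta$, but that bound is not valid in general. Take $M=\begin{pmatrix}1&1\\-1&1\end{pmatrix}$, $\tau=1/2$ and $\gamma=2$. Then $\beta=\sqrt{1/2}$, while the rate at an interior solution is $\sqrt{5/8}$.

For the converse we first design $T$ and then recover $M$.

**Lemma 2.2** *Suppose that $\|T\|<1$ and that $B=T+T^\top-I$ is positive definite. Let $WW^\top=\gamma B^{-1}$ and $M=W^\top(I-T)W$. Then $M$ is positive definite, $H=W^\top W$, and $T$ is the matrix in (2.1).*

*Suppose also that $q=-M\bar y$, and that $C$ is contained in a closed convex cone $K$ and agrees with it near $0$. Then (2.3) holds for all $k$ whenever $x^0$ is small.*

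**Proof.** We have $W^\top BW=\gamma I$, so $H=W^\top(2I-T-T^\top+B)W=W^\top W$. Positive definiteness follows from $\|T\|<1$. In the second part $g=0$. If $x$ is small, then $P_K(Tx)$ is no larger and lies in $C$, so it equals $P_C(Tx)$. □

The next lemma turns a choice between fast and slow orbit segments into a prescribed error sequence.

**Lemma 2.3** *Let $\Phi$ be a continuous positively homogeneous self-map of a closed cone, with $\Phi(x)\ne0$ for $x\neq0$. Let $\Gamma\ne\emptyset$ be a closed subcone, not necessarily convex, with the origin removed. Fix a norm $|\cdot|$, an integer $L$, and $J=[r_-,r_+]\subset(0,\infty)$. Suppose that for every $x\in\Gamma$ there are $x_\pm\in\Gamma$ and $1\le l_\pm\le L$ such that*

$$\Phi^{l_\pm}(x_\pm)=x,\qquad |x|\le r_-^{l_-}|x_-|,\qquad |x|\ge r_+^{l_+}|x_+|.$$

*Then for every $\{e_k\}$ with ratios in $J$ there is $x\in\Gamma$ with $|\Phi^k(x)|\asymp e_k$.*

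**Proof.** Extend $\{e_k\}$ to negative indices, keeping its ratios in $J$. By homogeneity and compactness, there is $C_0>1$ such that $Q_k=|x^k|/e_k$ changes by a factor of at most $C_0$ in one step of any nonzero orbit.

Fix $N\ge1$ and $x^N\in\Gamma$ with $Q_N=1$, and construct an orbit backwards. From $x^k\in\Gamma$, go back to $x_-$ if $Q_k\le1$, which does not decrease $Q$. Otherwise go back to $x_+$, which does not increase $Q$. Then $Q$ lies in $[C_0^{-L},C_0^L]$ at the chosen times, and in $[C_0^{-2L},C_0^{2L}]$ between them. Stop on reaching a time $-l$ with $0\le l<L$.

Let $N\to\infty$ along a subsequence on which $l$ is constant and $x^{-l}$ converges. The limit $x$ belongs to $\Gamma$, and continuity gives $|\Phi^k(x)|\asymp e_{k-l}\asymp e_k$. □

The following recursion will transfer the error from one coordinate to another in finite time.

**Lemma 2.4** *Let $0<h<1$. There are $\eta\in(0,h^2/3)$ and an integer $m\ge1$ with the following property. If $r,r'>0$ and $r'/r$ is close enough to $1$, the recursion*

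$$u_{k+1}=r(u_k-hv_k),\qquad v_{k+1}=r'(v_k+\eta u_k),\qquad (u_0,v_0)=(1,0)$$

*satisfies $hu_k>\eta v_k$ for $0\le k\le m$, $v_k>0$ for $1\le k\le m+1$, and $u_{m+1}<0$.*

**Proof.** By scaling and continuity it suffices to treat $r=r'=1$. Put $\omega=\pi/(2m+1)$ and $\eta=h^{-1}\tan^2\omega$, with $m\ge2$ so large that $\eta<h^2/3$. Then

$$u_k=\frac{\cos k\omega}{\cos^k\omega},\qquad v_k=\frac{\tan\omega}{h}\,\frac{\sin k\omega}{\cos^k\omega}.$$

The signs follow from $m\omega=\pi/2-\omega/2$. For $k\le m$ we have $v_k/u_k\le h^{-1}\tan\omega\cot(\omega/2)<3/h<h/\eta$. □

We now join these transfers into a ring. The error waits in one coordinate while a much smaller coordinate, a timer, catches up with it. The timer's overshoot sets the next timer, and a chain of transfers moves the error to a coordinate with a different rate.

**Lemma 2.5** *Let $3/5<r_0<r_1<R<1$, let $J\subset(r_0,r_1)$ be a compact interval, and let $0<h<1/10$. There are $n$, a diagonal matrix $D$ with entries in $[r_0,R]$, and $T\in R^{n\times n}$ with $\|T-D\|\le4h$, such that every sequence with ratios in $J$ satisfies $e_k\asymp\|x^k\|$ for some orbit of $x^{k+1}=[Tx^k]_+$ in $R^n_+$.*

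**Proof.** *The matrix.* Take $\eta$ and $m$ from Lemma 2.4. The index $p$ is read modulo 4. Put $\rho_p=r_0$ for even $p$ and $\rho_p=r_1$ for odd $p$. The coordinates are $z_p,x_{p,0},\dots,x_{p,N}$, and $x_{p,0}$ is the timer. We use the conventions

$$x_{p,-1}=z_p,\qquad x_{p,N+1}=z_{p+1},\qquad x_{p,N+2}=x_{p+1,0}.$$

Let $d_{p,0},\dots,d_{p,N+1}$ be the geometric progression from $R$ to $\rho_{p+1}$. Choose $N\ge3$ so large that Lemma 2.4 applies to consecutive terms. Put $S_p=\frac h{N+1}\sum_{i=0}^Nx_{p,i}$. With primes denoting the next iterate, define

$$x'_{p,i}=d_{p,i}\big[x_{p,i}+\eta x_{p,i-1}-hx_{p,i-2}-hx_{p,i+1}-\mathbf 1_{\{i=1\}}S_{p-1}\big]_+,\quad1\le i\le N+1,$$

$$x'_{p,0}=R\big[x_{p,0}-hx_{p,1}+\delta(hx_{p-1,0}-z_{p-1}-\theta_{p-1}x_{p-1,2})-S_{p-2}\big]_+.$$

The constants $\theta_p>0$ are defined below and do not depend on $\delta$. We then choose $\delta>0$ small.

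These equations have the form $x'=[D(I+E)x]_+$, and we put $T=D(I+E)$. For small $\delta$, all absolute row and column sums of $E$ are at most $4h$. Hence $\|T-D\|\le4h$. In particular $x^\top Tx>0$ for $x\ne0$, so $[Tx]_+\ne0$ for nonzero $x\ge0$.

The only positive couplings go from $x_{p,i-1}$ to $x_{p,i}$, for $1\le i\le N+1$, and from $x_{p,0}$ to $x_{p+1,0}$. A zero coordinate can become positive only through one of them.

*A reference orbit.* Set $\delta=0$ temporarily, and start with $x_{p,0}=1$ and all other coordinates zero. Suppose that at some time $x_{p,i}$ is the only nonzero coordinate, where $0\le i\le N$. Then $(x_{p,i},x_{p,i+1})$ follows the recursion of Lemma 2.4 until its first member is cut to zero. If $i<N$, the inequality $hu_k>\eta v_k$ keeps $x_{p,i+2}$ at zero meanwhile. After $m+1$ steps only $x_{p,i+1}$ is nonzero. Thus only $z_{p+1}$ is nonzero at time $k_*=(N+1)(m+1)$.

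Denote this orbit by $\hat x^k$, and define $\theta_p$ by

$$\sum_{j<k_*}R^{-j}\big(h\hat x^j_{p,0}-\theta_p\hat x^j_{p,2}\big)=0.\tag{2.5}$$

The positive terms have $j\le m$, and the negative terms have $m+2\le j\le3m+2$. So the partial sums over $j<k$ are nonnegative, and they vanish for $3(m+1)\le k\le k_*$.

*Waiting.* Now let $\delta>0$. Consider a state in which only $z_p$ and $x_{p,0}$ are positive, and put $w=z_p/x_{p,0}$. If $w>h$, the next state has the same form, with

$$x'_{p,0}=Rx_{p,0},\qquad w'=(\rho_p/R)(w-h).\tag{2.6}$$

If $h/3\le w\le h$, we call the state an *exit of type $p$*. Let $\Gamma$ be the set of all exits.

*Passing to the next type.* Start at an exit of type $p$ with $x_{p,0}=1$, and put $s=h-w\in[0,2h/3]$. Since $\eta<h^2/3$, the next state has only $x_{p,0}=R$ and $x_{p+1,0}=R\delta s$ as possible nonzero coordinates. Divide it by $R$ and call this time $0$. As long as the other coordinates follow the reference orbit,

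$$x^k_{p+1,0}=\delta R^k\Big(s+\sum_{j<k}R^{-j}\big(h\hat x^j_{p,0}-\theta_p\hat x^j_{p,2}\big)\Big).$$

This is nonnegative and is $O(\delta)$, uniformly in $s$ and $k\le k_*$.

The timer $x_{p+1,0}$ acts positively only on $x_{p+1,1}$ and $x_{p+2,0}$. Both equations contain $-S_p$, and $S_p>0$ on the reference orbit for $k<k_*$. For small $\delta$, both coordinates therefore remain zero. Among the coordinates on which this timer acts negatively, only $z_{p+1}$ is ever positive on the reference orbit, and only during the last transfer.

Hence all coordinates other than $x_{p+1,0}$ follow the reference orbit exactly until time $N(m+1)$. From then on $x^k_{p+1,0}=\delta R^ks$, by (2.5). The last transfer is perturbed by $O(\delta)$, so its strict inequalities persist, as does the positive lower bound on $S_p$. At time $k_*$ we obtain

$$z_{p+1}=Z_p(s),\qquad x_{p+1,0}=\delta R^{k_*}s,$$

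with all other coordinates zero. Here $Z_p$ is continuous and positive on $[0,2h/3]$. As $s$ ranges over $(0,2h/3]$, the new ratio $z_{p+1}/x_{p+1,0}$ takes every sufficiently large value.

*Choosing the waiting time.* Given $w\in[h/3,h]$, run (2.6) for type $p+1$ backwards for $j$ steps. The resulting value satisfies $w_j\asymp(R/\rho_{p+1})^j$, uniformly in $w$. So there is $j_0$ such that, for every $j\ge j_0$, every exit of type $p+1$ is reached from some exit of type $p$ in exactly $1+k_*+j$ steps. The ratio of the final timer to the initial timer is

$$R^{j+1}Z_p(s)/w_j\asymp\rho_{p+1}^{\,j}.$$

The same estimate holds for the ratio of the norms, with uniform constants.

Go back two such passages from any exit. One waits at rate $r_0$ and the other at rate $r_1$. Give one of them the waiting time $j_0$ and the other a large waiting time $j$. The total time is $j$ plus a constant, and the norm changes by a factor comparable to $r_0^j$ or to $r_1^j$, as we choose. Since $J\subset(r_0,r_1)$, a fixed large $j$ verifies the hypothesis of Lemma 2.3. □

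**Theorem 2.1** *Let $\gamma,\varepsilon>0$, and let $J\subset(3/5,1)$ be a compact interval. There is a problem (1.1), in some dimension $n$, with the following properties.*

*(a) $M$ is positive definite, $\|M-M^\top\|<\varepsilon$, Assumption 2.1 holds, and $\beta<1$.*

*(b) For every sequence $\{e_k\}$ with ratios in $J$, some run satisfies $\|y^k-\bar y\|\asymp e_k$, where $\bar y$ is the unique solution.*

*Consequently, up to bounded factors, the error sequences of nonterminating runs under Assumption 2.1 are exactly the sequences with ratios in a compact subinterval of $(3/5,1)$. Requiring $\beta<1$ does not change this class.*

**Proof.** Fix $r_0,r_1,R$ as in Lemma 2.5, and take its matrices $T$ and $D$ for small $h$. Apply Lemma 2.2 with $W=\sqrt\gamma\,B^{-1/2}$.

We have $\|B-(2D-I)\|\le8h$, and both matrices have their spectra in a fixed compact subinterval of $(0,\infty)$. On that interval $t^{-1/2}$ is a uniform limit of polynomials. It follows, independently of the dimension, that

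$$\|M-M_D\|\to0\quad(h\to0),\qquad M_D=\gamma(I-D)(2D-I)^{-1}.$$

Since $r_0>3/5$ and $R<1$, the entries of the diagonal matrix $M_D$ lie in a fixed compact subinterval of $(0,2\gamma)$. Also $(2M_D+\gamma I)^{-1}(M_D+\gamma I)=D$, which has norm at most $R$. For small $h$ we therefore have $\|M-\gamma I\|<\gamma$, $\beta<1$ and $\|M-M^\top\|<\varepsilon$.

Put $\bar y=(1,\dots,1)^\top$, $q=-M\bar y$ and $X=\{y\mid Wy\ge W\bar y,\ y\ge0\}$. By Lemma 2.2, runs starting near $\bar y$ obey $x^{k+1}=[Tx^k]_+$. Scaling down the orbits of Lemma 2.5 proves (b). Lemma 2.1 gives the other half of the last assertion. □

## 3 Asymmetry and Active Sets

The matrix in Theorem 2.1 is large and specially built. If we accept a short interval $J$, we can use three variables or a prescribed matrix, and we can describe an open set of starting points.

**Definition 3.1** Problem (1.1) is *irregular* for $\gamma$ if there are a solution $\bar y$, a nonempty relatively open set $U\subset X$, and a compact interval $J\subset(0,1)$ of positive length, such that all runs from $U$ converge to $\bar y$ and the following hold.

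(i) For $y^0\in U$ outside countably many hyperplanes of the affine hull of $X$, the sequence of active sets is not eventually periodic.

(ii) For every $\{e_k\}$ with ratios in $J$, the starting points with $\|y^k-\bar y\|\asymp e_k$ are dense in $U$.

By (ii), every number in $J$ is the rate of a dense set of runs. Moreover, $\lim\|y^k-\bar y\|^{1/k}$ fails to exist on a dense $G_\delta$ subset of $U$. Indeed, the conditions that the lower limit be at most $\min J$ and the upper limit at least $\max J$ define a $G_\delta$ set. It is dense by (ii), applied to a sequence that uses the two extreme ratios in rapidly lengthening blocks.

Our model is the following map of the half-space $\xi\ge0$, with linear part $Q$:

$$\Psi(\xi,u,v)=\big([\alpha\xi+u-v]_+,\ \mu u-c\xi,\ v+d\xi\big),\qquad Q=\begin{pmatrix}\alpha&1&-1\\-c&\mu&0\\d&0&1\end{pmatrix}.\tag{3.1}$$

Write $w_k=(\xi_k,u_k,v_k)=Q^k(0,1,1)$. Note that $w_1=(0,\mu,1)$.

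**Lemma 3.1** *Arbitrarily near $(1,1,0,0)$ there are parameters $(\alpha,\mu,c,0)$, with $\mu>1$ and $c>0$, such that for some $m\ge3$,*

$$\xi_k>0\ \ (2\le k\le m),\qquad \xi_m<1,\qquad \xi_{m+1}=-\xi_m,\qquad u_{m+1}=0.$$

*They can be chosen to be limits of parameters with $d>0$ and $u_{m+1}>0$.*

**Proof.** Let $l\ge2$, $m=3l$ and $\omega=\pi/(2l)$. The function

$$f(\rho)=\sum_{j=1}^{m-1}\rho^j\sin j\omega-\tfrac12\rho^m$$

has $f(1)=\sum_{j=l}^{2l-1}\sin j\omega-\frac12>0$. When $\rho^l=4l$, it is at most $(2l-1)\rho^{2l}-\frac12\rho^{3l}<0$. Choose a zero $\rho\in(1,(4l)^{1/l})$, and put

$$G_k=\sum_{j=1}^{k-1}\rho^{j-1}\frac{\sin j\omega}{\sin\omega}.$$

Then $G_m=\rho^{m-1}/(2\sin\omega)=-G_{m+1}$. The numbers $G_2,\dots,G_m$ first increase and then decrease, so all are positive.

The concave quadratic $\mu-(\mu-1)(\rho^2+\mu)G_m$ is positive at $\mu=1$. Let $\mu$ be its zero greater than $1$. Then $\mu-1<1/G_m\le2\sin\omega$. Put

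$$\alpha=2\rho\cos\omega-\mu,\qquad c=\rho^2-\alpha\mu=|\mu-\rho e^{i\omega}|^2>0.\tag{3.2}$$

As $l\to\infty$, we have $(\alpha,\mu,c)\to(1,1,0)$.

For $d=0$ we have $v_k=1$, so the differences $w_{k+1}-w_k$ evolve under the upper left $2\times2$ block of $Q$. Its eigenvalues are $\rho e^{\pm i\omega}$. Since $\xi_0=\xi_1=0$ and $\xi_2=\mu-1$, we get $\xi_k=(\mu-1)G_k$. The recursion also gives $\mu\xi_{m+1}-u_{m+1}=\rho^2\xi_m-\mu$. Hence

$$u_{m+1}=\mu-(\mu-1)(\rho^2+\mu)G_m=0,$$

and $\xi_m=\mu/(\rho^2+\mu)<1$. Decreasing $\mu$ slightly while keeping (3.2) makes $u_{m+1}$ positive. It stays positive for small $d>0$. □

**Lemma 3.2** *Fix a point given by Lemma 3.1 with $\alpha>0$, $\mu<7/6$ and $c<1$. For all sufficiently close parameters with $d>0$ and $u_{m+1}>0$, there are a nonempty open cone $U_0\subset\{\xi>0\}$ and a compact interval $J_0\subset(0,\infty)$ of positive length such that:*

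*(a) for $x\in U_0$ outside countably many planes, the set of times at which $\Psi^k(x)$ has first coordinate zero is not eventually periodic;*

*(b) for every $\{e_k\}$ with ratios in $J_0$, the points with $\|\Psi^k(x)\|\asymp e_k$ are dense in $U_0$.*

**Proof.** Call the fixed parameter point the base point.

*The return map.* For $s\in[0,1]$, put $t=1+(\mu-1)s$ and $x(s)=(0,t,1)=(1-s)w_0+sw_1$. Then

$$\Psi^k(x(s))=(1-s)w_k+sw_{k+1}\qquad(k\le m-1).$$

Let $\Lambda(s)=\min\{(1-s)\xi_m,-s\xi_{m+1}\}$. This is a tent function, with its peak at some $s_*\in(0,1)$. The next iterate is

$$\Psi^m(x(s))=(1-s)w_m+s(0,u_{m+1},v_{m+1})-\Lambda(s)(1,0,0).$$

Its first coordinate is positive exactly when $s<s_*$. Applying $Q$ gives the first coordinate $(1-s)\xi_{m+1}+s(u_{m+1}-v_{m+1})-\alpha\Lambda(s)<0$. Therefore $\Psi^{m+1}(x(s))=(0,\bar u(s),\bar v(s))$, where

$$\bar u(s)=tu_{m+1}+c\Lambda(s),\qquad\bar v(s)=v_{m+1}-d\Lambda(s).\tag{3.3}$$

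Since $v_k=1+d\sum_{i<k}\xi_i$, near the base point we have

$$0<\bar u(s)<1<v_m\le\bar v(s)\le v_{m+1}.\tag{3.4}$$

Write $t=\mu^\phi$ with $\phi\in[0,1]$, and put $F(\phi)=\log_\mu(\bar u(s)/\bar v(s))<0$. A state $(0,u,v)$ with $u\le v$ is mapped to $(0,\mu u,v)$. So if $j$ is an integer with $F(\phi)+j\in[0,1]$, then

$$\Psi^{m+1+j}(0,\mu^\phi,1)=\bar v(s)\,(0,\mu^{F(\phi)+j},1).\tag{3.5}$$

Since $\Lambda(0)=\Lambda(1)=0$, we have $F(1)=F(0)+1$. Extend $F$ continuously to the real line by $F(\phi+1)=F(\phi)+1$.

Let $\phi_*$ correspond to $s_*$. On $(0,\phi_*)$ and on $(\phi_*,1)$,

$$F'(\phi)=\frac t{\mu-1}\Big(\frac{\bar u'(s)}{\bar u(s)}-\frac{\bar v'(s)}{\bar v(s)}\Big).$$

As the parameters approach the base point, the two slopes of $\bar u$ tend to $\pm c\xi_m$, its maximum tends to $c\xi_m/2$, and $\bar v'/\bar v\to0$ uniformly. Hence, near the base point,

$$F'\ge6\ \text{ on }(0,\phi_*),\qquad F'\le-6\ \text{ on }(\phi_*,1).\tag{3.6}$$

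In the same limit $F(0)\to-\infty$, while $F(\phi_*)$ tends to a finite number.

*Proof of (a).* Let

$$U_0=\{(\xi,u,v)\mid \xi>0,\ \ \alpha\xi+u<v,\ \ 0<\mu u-c\xi<v+d\xi\}.$$

This open cone contains $(\xi,1,3)$ for small $\xi>0$. For $x\in U_0$ we have $\Psi(x)=(0,u',v')$ with $0<u'<v'$. Put $\phi(x)=\log_\mu(u'/v')$. This function is continuous, and each of its level sets lies in a plane.

By (3.5), the orbit of $x$ leaves the plane $\xi=0$ infinitely often. Its successive points of departure are positive multiples of $(0,\mu^{\phi_i},1)$, where $\phi_i\in(0,1]$ and

$$\phi_0\equiv\phi(x),\qquad\phi_{i+1}\equiv F(\phi_i)\pmod1.$$

The pattern of zeros determines whether $\phi_i<\phi_*$, through the length of the excursion. It also determines the integer $\phi_{i+1}-F(\phi_i)$, through the time between departures. By (3.6), two orbits with the same pattern satisfy $|\phi_{i+1}-\tilde\phi_{i+1}|\ge6|\phi_i-\tilde\phi_i|$ for all $i$. This forces $\phi_0=\tilde\phi_0$. There are only countably many eventually periodic patterns, so they account for countably many values of $\phi(x)$.

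*Proof of (b).* Near the base point, $\log v_{m+1}/\log v_m$ is bounded by a constant $C_1\ge1$, because it tends to $\sum_{i\le m}\xi_i/\sum_{i<m}\xi_i$. Fix a positive integer $j_1$ with $1-j_1$ below the limit of $F(\phi_*)$. Then fix $j_2$ so that the numbers $l_i=m+1+j_i$ satisfy $l_2>C_1l_1$. Close enough to the base point,

$$F([0,\phi_*])\supset[-j_2,\,1-j_1].$$

Let $\Gamma=\{(0,u,v)\mid0<v\le u\le\mu v\}$. Use the norm $\max\{|\xi|,|u|/\mu,|v|\}$, which equals $v$ on $\Gamma$. By (3.5), every point of $\Gamma$ has a preimage in $\Gamma$ under each of $\Psi^{l_1}$ and $\Psi^{l_2}$. By (3.4), both passages multiply the norm by a factor in $[v_m,v_{m+1}]$.

Also, $\Psi(\xi,u,v)=0$ implies $u=c\xi/\mu$, $v=-d\xi$ and $(\alpha+c/\mu+d)\xi\le0$. So $\Psi$ vanishes only at the origin of the half-space. Lemma 2.3 therefore applies with

$$J_0=\big[v_{m+1}^{1/l_2},\ v_m^{1/l_1}\big],$$

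which has positive length. For a given $\{e_k\}$ it yields $x^*\in\Gamma$ with $\|\Psi^k(x^*)\|\asymp e_k$. Any orbit that meets the ray through $x^*$, or through one of its iterates, has the same property, since a fixed shift of the index changes $e_k$ by a bounded factor.

It remains to find such an orbit in every ball in $U_0$. The image of the ball under $\phi$ contains an interval $I$ of positive length. An interval of length at most $1$ has at most two turning points of $F$ in its interior, so by (3.6) its image is at least twice as long. Some $F^i(I)$ thus has length at least $1$ and contains every phase modulo $1$, including that of $x^*$. □

**Theorem 3.1** *Let $\gamma,\lambda,\varepsilon>0$. There is a nonempty open set of positive definite $3\times3$ matrices $M$, with $\|M-\lambda I\|<\varepsilon$, for which the linear complementarity problem*

$$X=R^3_+,\qquad q=-M(0,1,1)^\top$$

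*is irregular for $\gamma$. If $\lambda<2\gamma$, these problems can be taken to satisfy Assumption 2.1 and $\beta<1$. No problem (1.1) with $\dim X\le2$ is irregular.*

**Proof.** Lemmas 3.1 and 3.2 give open sets of parameters, arbitrarily near $(1,1,0,0)$, on which the conclusions of Lemma 3.2 hold. Choose a point of such a set with $d<c$. For $\Delta=\mathrm{diag}(\sqrt c,1,1)$, the matrix

$$\Delta Q\Delta^{-1}=\begin{pmatrix}\alpha&\sqrt c&-\sqrt c\\-\sqrt c&\mu&0\\d/\sqrt c&0&1\end{pmatrix}$$

is as close to $I$ as we wish. Put $\sigma=(\lambda+\gamma)/(2\lambda+\gamma)$ and $T_0=\sigma\Delta Q\Delta^{-1}$. Apply Lemma 2.2 to $T_0$, taking $W$ lower triangular with positive diagonal. The resulting matrix $M_0$ is as close as we wish to $\gamma(1-\sigma)(2\sigma-1)^{-1}I=\lambda I$.

Let $M$ be near $M_0$. Factor $H=W^\top W$ with $W$ again lower triangular with positive diagonal. This factor depends continuously on $M$, so $T$ is near $T_0$. The lower right $2\times2$ block of $T$ has simple real eigenvalues near $\sigma\mu$ and $\sigma$. Diagonalizing that block and scaling its eigenvectors gives

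$$T=\sigma'VQ'V^{-1},\qquad V=\mathrm{diag}(\sqrt c,V_2).$$

Here $\sigma'$ is near $\sigma$, $V_2$ is near $I$, and $Q'$ has the form (3.1) with parameters in the same open set. Let $\Psi'$ be the corresponding map.

The matrix $W$ preserves the half-space $K=\{x_1\ge0\}$, and $V$ commutes with $P_K$. By Lemma 2.2, the runs starting near $\bar y=(0,1,1)^\top$ are

$$y^k=\bar y+(\sigma')^k\,W^{-1}V(\Psi')^k(x),$$

with $x\in K$ small. Only the constraint $y_1\ge0$ can be active on them, and it is active exactly when $(\Psi')^k(x)$ has first coordinate zero. Lemma 3.2 gives (i) and (ii) with $J=\sigma'J_0$. Since $\|T\|<1$, these runs converge and $J\subset(0,1)$. If $\lambda<2\gamma$, the inequalities $\|M-\gamma I\|<\gamma$ and $\beta<1$ hold at $\lambda I$, and hence nearby.

Finally, let $\dim X\le2$. We show that a convergent nonterminating run has an eventually constant active set. For large $k$ it obeys (2.3), with $\dim K\le2$, and the constraints inactive at the limit are inactive. The remaining constraints are nonnegative linear functions on $K$. If $K$ is a subspace or a ray, their status is the same at all nonzero points of $K$.

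Otherwise $K$ is a sector of angle at most $\pi$. By (2.2), the compression of $T$ to its plane preserves orientation and turns each vector by less than a right angle. Projection onto $K$ then truncates the polar angle to the range of the sector. Thus the angle of $x^{k+1}$ is a nondecreasing function of the angle of $x^k$, and the angles form a monotone sequence. The iterates eventually stay in the interior of the sector or on one boundary ray, and the active set is constant there. □

To pass to a prescribed matrix, we find the examples of Theorem 3.1 among its compressions.

**Lemma 3.3** *Let $M$ be positive semi-definite and nonsymmetric, with $\mathrm{rank}(M+M^\top-cI)\ge12$ for every real $c$. There is $\lambda>0$ such that every $3\times3$ matrix close enough to $\lambda I$ equals $Z^\top MZ$ for some $Z\in R^{n\times3}$ with $Z^\top Z=I$.*

**Proof.** Let $M_s$ and $M_a$ be the symmetric and antisymmetric parts of $M$, and let $0\le s_1\le\dots\le s_n$ be the eigenvalues of $M_s$. The rank condition implies $n\ge13$ and $s_5<s_{n-7}$. Choose $\lambda\in(s_5,s_{n-7})$, and put

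$$f(u,v)=u^\top(M_s-\lambda I)v,\qquad g(u,v)=u^\top M_av.$$

The form $f$ is negative definite on a subspace $E_-$ of dimension 5 and positive definite on a subspace $E_+$ of dimension 8. Since $M_a\neq0$, a small perturbation of $E_-$ ensures that it contains a vector $p$ with $M_ap\ne0$.

An alternating form on a space of dimension at least 5 vanishes on some three-dimensional subspace through any given nonzero vector. Indeed, if it vanishes on a subspace of dimension $i\le2$, the space orthogonal to that subspace for the form has dimension at least $5-i>i$. So we can adjoin another vector.

Choose such a subspace $V_-\subset E_-$ for $g$, with $p\in V_-$. The vectors of $E_+$ that are $g$-orthogonal to $V_-$ form a space of dimension at least 5. Choose a three-dimensional subspace $V_+$ of it on which $g$ vanishes. On $V=V_-\oplus V_+$, the form $g$ vanishes and $f$ has signature $(3,3)$.

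Because $p\in V$, there is $w\in R^n$ such that $\ell(v)=g(v,w)$ is not identically zero on $V$. By its signature, $f$ vanishes on two complementary three-dimensional subspaces of $V$, and $\ell$ is nonzero on one of them. Choose a Euclidean orthonormal basis $v_1,v_2,v_3$ of that subspace with $\ell(v_1)\ne0$ and $\ell(v_2)=\ell(v_3)=0$.

For $(z_1,z_2,z_3,t)\in V^3\times R$, put $Z=[z_1,\ z_2+tw,\ z_3]$, and consider

$$(z_1,z_2,z_3,t)\mapsto\big(Z^\top Z,\ Z^\top(M_s-\lambda I)Z,\ \ell(z_3),\ t\ell(z_1)\big).\tag{3.7}$$

Its values consist of two symmetric matrices and two numbers. At $(v_1,v_2,v_3,0)$ the value is $(I,0,0,0)$. We show that the derivative there is onto.

The six functionals $v_i^\top(\cdot)$ and $f(v_i,\cdot)$ are independent on $V$. To see this, evaluate a linear relation at the $v_j$, and then use the nondegeneracy of $f$. The three functionals $\ell$, $v_3^\top(\cdot)$ and $f(v_3,\cdot)$ are also independent, as evaluation at $v_1$ and $v_3$ shows. We can therefore prescribe the variations in the following order:

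1. the last number, using $t$;
2. $\ell(z_3)$ and the two $(3,3)$ entries, using $z_3$;
3. the $(2,2)$ and $(2,3)$ entries of both matrices, using $z_2$;
4. the first rows of both matrices, using $z_1$.

To first order, no step changes a quantity prescribed earlier. Thus the derivative is onto, and the image of (3.7) contains a neighborhood of $(I,0,0,0)$.

The entries of $Z^\top M_aZ$ in positions $(1,2)$, $(1,3)$ and $(2,3)$ are $t\ell(z_1)$, $0$ and $-t\ell(z_3)$. Prescribing $Z^\top Z=I$ and $\ell(z_3)=0$, we obtain every matrix near $\lambda I$ whose antisymmetric part has zero third row and column. Every $3\times3$ matrix is orthogonally similar to one of this form, at the same distance from $\lambda I$. Multiplying $Z$ on the right by the orthogonal matrix completes the proof. □

**Theorem 3.2** *Let $M$ be positive semi-definite and nonsymmetric, with $\mathrm{rank}(M+M^\top-cI)\ge12$ for every real $c$. For every $\gamma>0$ there are a vector $q$ and a three-dimensional polyhedron $X\subset R^n_+$ such that (1.1) has a unique solution and is irregular for $\gamma$.*

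*In particular, this holds for every nonsymmetric positive semi-definite matrix of order $n\ge13$ whose symmetric part has simple eigenvalues.*

**Proof.** Take $\lambda$ from Lemma 3.3. Choose a matrix $M_3$ from Theorem 3.1 so close to $\lambda I$ that $M_3=Z^\top MZ$ with $Z^\top Z=I$. Put $\bar y=(1,\dots,1)^\top$, $q=-M\bar y$, and

$$X=\{\bar y+Z\zeta\mid\zeta\in R^3,\ \zeta_1\ge0\}\cap R^n_+.$$

Since $M_3$ is positive definite, $\bar y$ is the only solution. In the variable $\zeta$, the objective of (1.2) is

$$(\zeta-\zeta^k)^\top M_3\zeta+\tfrac12\gamma\|\zeta-\zeta^k\|^2.$$

The feasible set lies in the half-space $\zeta_1\ge0$ and agrees with it near $0$. By Lemma 2.2, the runs near $\zeta=0$ are translates of those in Theorem 3.1. Hence (i) and (ii) hold. □

**Remark** Theorem 3.2 also holds for the projection method $y^{k+1}=P_X(y^k-(My^k+q)/\gamma)$ when $\gamma>\|M\|$. In the construction of Theorem 3.1, take $W=I$, $\sigma=1-\lambda/\gamma$ and $M_0=\gamma(I-T_0)$; the rest is unchanged. For both methods the polyhedron depends on $\gamma$. We do not claim that the number 12 is optimal.
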